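# How rare must bad solutions be, given the density of classifiers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the distribution of the true error over a classifier family, its density of classifiers (DOC), implies about solutions with zero training error. Martinetz and Martinetz derived from the DOC that "bad" solutions become exponentially rare, provided a correlation condition holds. We drop the condition. For every DOC we determine the largest possible mean fraction of bad solutions and the largest possible mean true error, up to absolute constants and a shift by one training sample. The answer is their formula with one average moved outside the fraction, and this changes the rates. If the DOC predicts a learning curve $n^{-\beta}$ with $1/2<\beta<1$, the best possible guarantee is $n^{-(2-1/\beta)}$. At $\beta=1/2$ no decay is guaranteed. Leaky ReLU networks of any depth attain these limits on noise-free, linearly separable data.

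## 1 Introduction

Networks with far more weights than training samples can fit arbitrary labels and still predict well on natural data [3]. One explanation makes no reference to the optimizer: among the weights that fit the training set, those that predict badly may occupy little volume. Experiments that find such weights by random sampling support this view [1, 4].

We consider binary classifiers $h_w$ and a data distribution $P(x,y)$. The true error of $w$ is
$$E(w)=\Pr\{h_w(x)\neq y\}.$$
A training set $\mathcal S$ consists of $n$ independent samples. We call $w$ a global minimum if $h_w$ classifies all of them correctly.

Martinetz and Martinetz [1] describe a learning problem by its DOC, the distribution of $E(w)$ for uniformly random $w$. From it they compute the mean volume of bad global minima divided by the mean volume of all global minima. This ratio decays exponentially in $n$. It bounds the mean fraction of bad minima exactly when that fraction is not negatively correlated with the volume of all minima. They leave open when this holds, and suggest that over-parameterization or the structure of neural networks might play a role. In [2] the same ratio is used to model learning curves.

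In statistical physics the ratio is called the annealed approximation [5, 6]. It is known to fail for some unrealizable rules [6], while Belcher et al. [7] argue that it gives a conservative estimate of the error. Rigorous bounds from the error distribution exist for finite classes that contain a perfect classifier [2, 8]. PAC-Bayesian bounds [9] use the volume of global minima of the observed sample, and results for random interpolating networks bound this volume through a small teacher network [10, 11, 12]. For linear classifiers on Gaussian data, the errors of typical minima are studied in [13, 14]. To our knowledge, none of these works determines how much a given DOC implies about typical minima.

We answer this question with matching upper and lower bounds. We then show that the resulting loss in the rates occurs for the networks used in [1].

## 2 Preliminaries, Notations and Definitions

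A *setting* is a data distribution together with a classifier family of finite VC-dimension, parameterized on a compact set $\mathcal W\subset\mathbb R^N$ of positive measure or on a sphere. Volumes are normalized to $|\mathcal W|=1$. As in [2], we call $w$ bad if $E(w)\ge\varepsilon$ and good otherwise. We write:

- $\mathcal W(\mathcal S)$ for the set of global minima and $\omega(\mathcal S)$ for its volume;
- $\omega_\varepsilon(\mathcal S)$ for the volume of bad global minima;
- $\phi_\varepsilon(\mathcal S)=\omega_\varepsilon(\mathcal S)/\omega(\mathcal S)$ for their fraction;
- $E_n=\int_0^1\langle\phi_\varepsilon\rangle_{\mathcal S}\,d\varepsilon$ for the mean true error of a random global minimum.

Following [1], a setting is *over-parameterized* at $n$ if $\omega(\mathcal S)>0$ almost surely. We assume this throughout.

### 2.1 Density of Classifiers (DOC)

The DOC $D(E)\,dE$ is the distribution of $E(w)$. It may have atoms, and its support extends from $E_{min}$ to $E_{max}$. Put
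$$g_t=|\{w:E(w)<t\}|,\qquad b_n(\varepsilon)=\int_{[\varepsilon,1]}(1-E)^nD(E)\,dE,\qquad Z_n=b_n(0).$$
Then $\langle\omega_\varepsilon\rangle_{\mathcal S}=b_n(\varepsilon)$ and $\langle\omega\rangle_{\mathcal S}=Z_n$. The learning curve predicted in [1] is
$$A_n=\frac1{Z_n}\int E(1-E)^nD(E)\,dE .$$

Let $T$ be the minimum of $n$ independent uniform variables on $[0,1]$, and let $T\wedge\varepsilon=\min\{T,\varepsilon\}$. Since $\Pr\{T>E\}=(1-E)^n$, the ratio of [1] can be written as
$$\frac{\langle\omega_\varepsilon\rangle_{\mathcal S}}{\langle\omega\rangle_{\mathcal S}}=\frac{b_n(\varepsilon)}{b_n(\varepsilon)+\langle g_{T\wedge\varepsilon}\rangle_T}.\tag{1}$$
Our central quantity takes the average outside. For $\lambda>0$,
$$\Phi_n^\lambda(\varepsilon)=\left\langle\frac{b_n(\varepsilon)}{b_n(\varepsilon)+\lambda\, g_{T\wedge\varepsilon}}\right\rangle_T,\qquad \Phi_n=\Phi_n^1,\tag{2}$$
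with value zero if $b_n(\varepsilon)=0$.

For a fixed DOC, $\phi_n^*(\varepsilon)$ and $E_n^*$ denote the suprema of $\langle\phi_\varepsilon\rangle_{\mathcal S}$ and $E_n$ over all settings with exactly this DOC. They are the best upper bounds that can be inferred from it.

## 3 Results

All proofs are in the Appendix. The first theorem needs no assumption on correlations.

**Theorem 1.** *In every setting, for all $n\ge2$, $0<\varepsilon\le1$ and $\lambda>0$,*
$$\langle\phi_\varepsilon\rangle_{\mathcal S}\le(1+\lambda)\frac n{n-1}\,\Phi_{n-1}^\lambda(\varepsilon).$$

The second theorem matches this bound for each individual DOC.

**Theorem 2.** *Take any DOC, any $n\ge1$ and $\eta,\lambda>0$, and any $\varepsilon_0$ with $b_n(\varepsilon_0)>0$. Each of the following holds in some noise-free, over-parameterized setting with exactly this DOC.*

*(a) $\langle\phi_{\varepsilon_0}\rangle_{\mathcal S}\ge(1-\eta)\Phi_m(\varepsilon_0)$ at every sample size $1\le m\le n$.*

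*(b) $\langle\phi_\varepsilon\rangle_{\mathcal S}\ge0.3\,\Phi_n(\varepsilon)$ at sample size $n$, for every $\varepsilon\le\varepsilon_0$.*

*(c) $\langle\phi_\varepsilon\rangle_{\mathcal S}\ge\frac{1-\eta}{1+\lambda}\Pr\{g_T\le\lambda b_n(\varepsilon)\}$ at sample size $n$, for every $\varepsilon\le\varepsilon_0$.*

Together they give, for every DOC,
$$\Phi_n(\varepsilon)\ \le\ \phi_n^*(\varepsilon)\ \le\ \frac{2n}{n-1}\,\Phi_{n-1}(\varepsilon).\tag{3}$$
We can now say exactly when the DOC forces bad solutions to become rare. We use the convention $\ln(1/0)=\infty$.

**Corollary 1.** *Let the support of the DOC be a non-degenerate interval, and let $\varepsilon$ range over its interior.*

*(i) For all $n\ge1$ and $\varepsilon$, some setting with this DOC violates the correlation condition of [1].*

*(ii) $\phi_n^*(\varepsilon)\to0$ for all $\varepsilon$ if and only if $t\ln(1/g_t)\to0$ as $t\to0$. If $t\ln(1/g_t)\to\infty$, in particular if $E_{min}>0$, then $\phi_n^*(\varepsilon)\to1$ for all $\varepsilon$.*

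*(iii) With $\alpha=\limsup_{t\to0}\ln g_t/\ln t\in[0,\infty]$,*
$$\limsup_{n\to\infty}\phi_n^*(\varepsilon)^{1/n}=(1-\varepsilon)^{1/\max\{1,\alpha\}}.$$

Exponential decay is therefore guaranteed precisely when $g_t$ is at least a power of $t$. Even then, a power $\alpha>1$ divides the exponent by $\alpha$.

### 3.1 Mean true error

Theorem 2(b) treats all thresholds in one setting, so it can be integrated over $\varepsilon$. For every DOC,
$$0.3\int_0^1\Phi_n(\varepsilon)\,d\varepsilon\ \le\ E_n^*\ \le\ \frac{2n}{n-1}\int_0^1\Phi_{n-1}(\varepsilon)\,d\varepsilon.\tag{4}$$
For comparison, the predicted curve satisfies
$$g_t\ge e^{-Kt^{-a}}\ \text{ on }(0,1]\quad\Longrightarrow\quad A_n\le3(K/n)^{1/(1+a)}.\tag{5}$$
For regular DOCs, letting $\lambda\to0$ gives the leading constants of $E_n^*$ as well.

**Corollary 2.**

*(i) If $g_t\sim ct^\alpha$ as $t\to0$, with $\alpha>0$, then $nA_n\to\alpha$. In contrast, $\liminf_n nE_n^*$ and $\limsup_n nE_n^*$ are both $(1+o(1))\,\alpha\ln\alpha$ as $\alpha\to\infty$.*

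*(ii) If $\ln(1/g_t)\sim ct^{-a}$ with $0<a<1$, then $E_n^*\sim c\,\Gamma(1-a)\,n^{a-1}$.*

*(iii) Let $A_0\le1/2$. If $A_m\le Km^{-\beta}$ for all $m\ge1$, with $1/2<\beta<1$, then $E_n^*\le K'n^{-(2-1/\beta)}$, where $K'$ depends only on $K$ and $\beta$. If $A_m=o(m^{-1/2})$, then $E_n^*\to0$.*

By (ii) and (5) with $a=1/\beta-1$, the exponent in (iii) is optimal. A DOC with $\ln(1/g_t)\sim1/t$ predicts $O(n^{-1/2})$, but by Corollary 1(ii) it does not force the error to zero. Thus $n^{-1/2}$ is the threshold at which the prediction stops guaranteeing that learning takes place.

### 3.2 Discussion of results

The DOC records how often each classifier errs, but not which classifiers err together. In the extremal setting, the good classifiers have nested error sets and the bad ones err independently. A single training sample, at depth $T$ in the nested family, eliminates every good classifier with error at least $T$. The good volume is then $g_{T\wedge\varepsilon}$, while the bad volume equals its mean. Formula (1) replaces $g_{T\wedge\varepsilon}$ by its average, which for a steep DOC is dominated by rare training sets.

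The prediction can also be far too pessimistic. Any DOC with $E_{min}=0$ is realized by a family in which all error sets are nested. There every global minimum has error below $T$, so $E_n\le1/(n+1)$. A single DOC as in Corollary 2(ii) is therefore compatible both with error $O(1/n)$ and with error of order $n^{a-1}$.

## 4 Multi-layer perceptrons

The families in Theorem 2 are built for the purpose. We now take the networks from the experiments of [1] and choose only the data. They have no biases, use the leaky ReLU $\sigma(z)=\max\{z,z/10\}$, and have weights uniform on the unit sphere. The predicted class is the sign of
$$f(x)=v^\top\sigma(W_L\cdots\sigma(W_1x)),\qquad x\in\mathbb R^d,$$
where $v$ is the difference of the two output rows. We allow any number $L\ge0$ of hidden layers, each of any width at least 3. With $H$ the total number of hidden units, put
$$R=1+L+\ln(1+H).$$

### 4.1 A single cluster

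**Theorem 3.** *There is an absolute constant $C$ with the following property. For every such network, every integer $1\le M<d$ and every $0<q\le0.01$, there is a noise-free, linearly separable problem with*
$$g_t\ge e^{-C(M+R)}\ \text{ for }t>0,\qquad g_t\ge0.49\ \text{ for }t>q,$$
*and*
$$\langle\phi_{0.4}\rangle_{\mathcal S}\ge\big(1-(1-q)^n\big)\big(1-2e^{-M/250}\big)\qquad\text{for all }n\le M/10.$$

Three choices of $q$ are of interest. In the last two we take $n\ge500$ and $M=10n$.

- **Good solutions can be the rare ones.** For $q=0.01$, at least 49% of all weights have true error at most $0.01$. The conditional bound of [1] would give $\langle\phi_{0.4}\rangle_{\mathcal S}\le e^{-n/5}/0.49$. In fact $\langle\phi_{0.4}\rangle_{\mathcal S}\ge1-3\cdot0.99^n$ for all $n\le M/10$.
- **The threshold $n^{-1/2}$ is attained.** For $q=5/n$ we have $g_t\ge e^{-51CR/t}$. By (5), $A_m=O(\sqrt{R/m})$ for all $m$, uniformly in $n$. Yet $\langle\phi_{0.4}\rangle_{\mathcal S}\ge0.99$ at sample size $n$.
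- **The factor $1/\alpha$ in the exponent is needed.** For $q=0.01\,e^{-C(10n+R)/\alpha}$ we have $g_t\ge0.49\,t^\alpha$, while $\langle\phi_{0.4}\rangle_{\mathcal S}\ge q/2$.

### 4.2 Clusters on many scales

For $\beta>1/2$, one problem attains the worst exponent along the whole learning curve, up to a sample size set by the input dimension.

**Theorem 4.** *Let $1/2<\beta<1$. There are $c,C>0$, depending only on $\beta$, such that every such network with $d\ge20$ has a noise-free, linearly separable problem with*
$$A_n\le C(R/n)^\beta\qquad\text{for all }n\ge1,$$
$$c\,n^{-(2-1/\beta)}\le E_n\le CR\,n^{-(2-1/\beta)}\qquad\text{for all }1\le n\le c\,d^{\beta/(1-\beta)}.$$

## 5 Discussion

The DOC does give guarantees that are independent of the number of parameters, as [1] proposed. By (3) and (4), the strongest such guarantees are given by $\Phi_n$. They depend on the volume of classifiers with error of order $1/n$, rather than on the volume $g_{\varepsilon/2}$ that appears in [1]. Neither depth, width, absence of noise nor linear separability enforces the correlation condition.

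These are worst-case statements, and they do not contradict the agreement observed in [1] on small training sets. The problems in Section 4 have exponentially small margins, and their DOCs are bounded from below rather than prescribed exactly. Our results show that an explanation of the observed agreement must use information about the data beyond the DOC.

## References

[1] J. Martinetz, T. Martinetz. Do highly over-parameterized neural networks generalize since bad solutions are rare? arXiv:2211.03570.

[2] J. Martinetz, C. Linse, T. Martinetz. Rethinking generalization of classifiers in separable classes scenarios and over-parameterized regimes. arXiv:2410.16868.

[3] C. Zhang et al. Understanding deep learning requires rethinking generalization. ICLR, 2017.

[4] P. Chiang et al. Loss landscapes are all you need. ICLR, 2023.

[5] D. Schwartz, V. Samalam, S. Solla, J. Denker. Exhaustive learning. Neural Computation 2, 1990.

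[6] H. S. Seung, H. Sompolinsky, N. Tishby. Statistical mechanics of learning from examples. Phys. Rev. A 45, 1992.

[7] D. Belcher, A. Marcu, A. Prügel-Bennett. Generalisation and the risk–entropy curve. arXiv:2202.07350.

[8] D. Haussler, M. Kearns, H. S. Seung, N. Tishby. Rigorous learning curve bounds from statistical mechanics. Machine Learning 25, 1996.

[9] D. McAllester. Some PAC-Bayesian theorems. Machine Learning 37, 1999.

[10] G. Buzaglo et al. How uniform random weights induce non-uniform bias. ICML, 2024.

[11] I. Harel et al. Provable tempered overfitting of minimal nets and typical nets. NeurIPS, 2024.

[12] S. Madhow, Y.-X. Wang. "Deep lifts": Neural networks can generalize even with the dumbest optimizer. arXiv:2610.23009.

[13] R. Theisen, J. Klusowski, M. Mahoney. Good classifiers are abundant in the interpolating regime. AISTATS, 2021.

[14] A. Y. Chen, A. El Alaoui. How abundant are good interpolators? arXiv:2606.06469.

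[15] I. Meilijson, A. Nádas. Convex majorization with an application to the length of critical paths. J. Appl. Probab. 16, 1979.

[16] P. Grünwald, J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. Machine Learning 66, 2007.

[17] G. Kindler, R. O'Donnell. Gaussian noise sensitivity and Fourier tails. CCC, 2012.

## A Appendix

### Proofs

**Theorem 1:**

The first step is the classical fact that nested events maximize a sum of indicators in convex order [15]. We also need a conditional version.

Let $G=\omega-\omega_\varepsilon$ and $G^*=g_{T\wedge\varepsilon}$. Both lie in $[0,g_\varepsilon]$. For $0\le c\le g_\varepsilon$, let $\mathcal V$ be a set of volume $c$ consisting of the best classifiers, with ties broken arbitrarily. Then
$$(c-G)_+\le|\mathcal V\setminus\mathcal W(\mathcal S)|,\qquad(c-G^*)_+=|\mathcal V\cap\{E\ge T\}|.$$
Both right-hand sides have mean $\int_{\mathcal V}k(E(v))\,dv$, where $k(x)=1-(1-x)_+^n$. Hence
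$$\langle(c-G)_+\rangle\le\langle(c-G^*)_+\rangle.$$

Now fix $w$ with $p=1-E(w)>0$ and condition on $w\in\mathcal W(\mathcal S)$, an event of probability $p^n$. The samples remain independent, and $v$ misclassifies each with probability at most $E(v)/p$. Since $k$ is concave and $k(0)=0$, we have $k(E(v)/p)\le k(E(v))/p$. Therefore
$$\big\langle\mathbf 1\{w\in\mathcal W(\mathcal S)\}\,(c-G)_+\big\rangle\le(1-E(w))^{n-1}\langle(c-G^*)_+\rangle.$$
This also holds when $E(w)=1$.

For $b>0$, the function $\psi(x)=1/(b+x)$ is a non-negative mixture of a constant and such hinges on $[0,g_\varepsilon]$:
$$\psi(x)=\psi(g_\varepsilon)+|\psi'(g_\varepsilon)|(g_\varepsilon-x)+\int_0^{g_\varepsilon}\psi''(c)(c-x)_+\,dc.$$
So both inequalities hold with $\psi$ in place of the hinge. Integrating the second over the bad $w$ gives $\langle\omega_\varepsilon\psi(G)\rangle\le b_{n-1}(\varepsilon)\langle\psi(G^*)\rangle$. Since $\phi_\varepsilon\le(b+\omega_\varepsilon)\psi(G)$,
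$$\langle\phi_\varepsilon\rangle\le\big(b+b_{n-1}(\varepsilon)\big)\langle\psi(G^*)\rangle.$$
If $b_{n-1}(\varepsilon)=0$, then $\phi_\varepsilon=0$ almost surely. Otherwise take $b=b_{n-1}(\varepsilon)/\lambda$. The claim follows because the density of $T$ for $n$ samples is at most $n/(n-1)$ times its density for $n-1$ samples. ∎

**Theorem 2:**

Bad classifiers with independent errors also appear in [16]. We combine them with nested error sets.

*Construction.* Let $Q$ be the right-continuous quantile function of the DOC, so that $Q(\theta)<t$ if and only if $\theta<g_t$, for $0\le\theta<1$. Choose a function $0\le t(\theta)\le Q(\theta)$ that vanishes for $\theta\ge g_{\varepsilon_0}$, and put
$$p(\theta)=\frac{1-Q(\theta)}{1-t(\theta)}.$$

An input is a uniformly random triple $(s,j,r)$, where $s\in[0,1]$, $j\in\{1,\dots,J\}$, and $r$ lies on a circle of length one. Fix any deterministic labelling. A parameter $w\in[0,1]^{1+nJ}$ consists of $\theta$ and, for each $j$, $n$ centers on the circle. Let $I_j$ be the union of $n$ equal arcs around these centers, with the least radius for which $|I_j|=p(\theta)$. We define $h_w$ to be correct if and only if $s>t(\theta)$ and $r\in I_j$.

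Then $E(w)=Q(\theta)$, so the DOC is the prescribed one. The VC-dimension is finite, because the correct region is a union of boundedly many rectangles. Since $b_n(\varepsilon_0)>0$, a positive measure of $\theta$ have $t(\theta)=0$ and $p(\theta)>0$. For these, placing a center close to each sample fits $\mathcal S$. So the setting is over-parameterized.

Put $T=\min_i s_i$ and $U=g_T$. For large $J$ the indices $j_i$ are distinct with probability at least $1-\eta$, independently of $T$. We work on this event. By rotation invariance, the fraction of center configurations that fit $\mathcal S$ at a given $\theta$ is
$$\mu(\theta)=\mathbf 1\{t(\theta)<T\}\,p(\theta)^n.$$

*Part (a).* Take $t(\theta)=Q(\theta)$ for $\theta<g_{\varepsilon_0}$. The good minima then have volume $g_{T\wedge\varepsilon_0}$ and the bad ones have volume $b_n(\varepsilon_0)$. The same computation applies to every $m\le n$.

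*Parts (b) and (c).* Let $B(\theta)=\int_\theta^1(1-Q(u))^n\,du$, so that $B(g_\varepsilon)=b_n(\varepsilon)$. For $\theta<g_{\varepsilon_0}$ take
$$t(\theta)=Q\big(\min\{\theta,\lambda B(\theta)\}\big).$$
Up to endpoints, $t(\theta)<T$ holds exactly on $[0,U)\cup(\theta_1,1]$, where
$$\theta_1=\inf\{\theta:\lambda B(\theta)<U\ \text{ or }\ \theta\ge g_{\varepsilon_0}\}.$$
On this set $(1-Q)^n\le\mu\le\min\{1,(1-Q)^n/V\}$, with $V=(1-T)^n$.

Fix $\varepsilon\le\varepsilon_0$. If $g_\varepsilon=0$, then $\phi_\varepsilon=1$. Otherwise there are two cases.

If $\theta_1\ge g_\varepsilon$, the good volume is at most $U$. By continuity of $B$, the bad volume is at least $B(\theta_1)\ge U/\lambda$. Hence $\phi_\varepsilon\ge1/(1+\lambda)$.

If $\theta_1<g_\varepsilon$, then $\lambda B(\theta)<U$ for all $\theta>\theta_1$, and in particular $\lambda b_n(\varepsilon)<U$. So $U\le\lambda b_n(\varepsilon)$ forces the first case, which proves (c).

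For (b), let $\lambda=1$. In the second case the bad volume is at least $b_n(\varepsilon)$, and the good volume is at most
$$\min\{g_\varepsilon,\ U+B(\theta_1)/V\}\le(1+1/V)\,g_{T\wedge\varepsilon}.$$
Thus in both cases
$$\phi_\varepsilon\ge\frac V{1+V}\cdot\frac{b_n(\varepsilon)}{b_n(\varepsilon)+g_{T\wedge\varepsilon}}.$$
Both factors are non-increasing in $T$, and $V$ is uniform on $[0,1]$. Chebyshev's association inequality gives $\langle\phi_\varepsilon\rangle\ge(1-\eta)(1-\ln2)\Phi_n(\varepsilon)$. Since $1-\ln2>0.306$, taking $\eta=0.01$ proves (b). ∎

**Corollary 1:**

By (3) it suffices to study $\Phi_n$. We use that $b_n(\varepsilon)^{1/n}\to1-\varepsilon$, and that $nT$ converges in law to a standard exponential variable $X$.

(i) The variable $g_{T\wedge\varepsilon}$ is not constant. By Jensen's inequality, $\Phi_n(\varepsilon)$ strictly exceeds (1). Apply Theorem 2(a).

(ii) We have
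$$\frac1n\ln\frac1{g_T}=\frac{T\ln(1/g_T)}{nT}.$$
If $t\ln(1/g_t)$ tends to $0$ or $\infty$, this expression does the same in probability. Then $\Phi_n(\varepsilon)$ tends to $0$ or $1$, respectively.

For the converse we may now assume $E_{min}=0$. Suppose $t_k\ln(1/g_{t_k})\ge c>0$ along $t_k\to0$, and take $n=\lfloor1/t_k\rfloor$. Then $g_T\le e^{-cn}$ with probability at least $1-1/e-o(1)$. Hence $\Phi_n(\varepsilon)\not\to0$ whenever $1-\varepsilon>e^{-c}$.

(iii) Write $b_n=b_n(\varepsilon)$. For $\alpha'>\max\{1,\alpha\}$ there is $c>0$ with $g_{t\wedge\varepsilon}\ge ct^{\alpha'}$ on $(0,1]$. So
$$\Phi_n\le n\int_0^\infty\frac{b_n\,dt}{b_n+ct^{\alpha'}}=O\big(nb_n^{1/\alpha'}\big).$$
For the lower bound, $\Phi_n\ge b_n/2$ settles $\alpha\le1$. If $1<\alpha'<\alpha$, choose $t_k\to0$ with $g_{t_k}\le t_k^{\alpha'}$. Let $n$ be the largest integer with $b_n\ge t_k^{\alpha'}$. The event $T\le t_k$ gives $\Phi_n\ge t_k/2\ge b_{n+1}^{1/\alpha'}/2$. Letting $\alpha'\to\max\{1,\alpha\}$ in both bounds finishes the proof. ∎

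**Inequality (5) and Corollary 2:**

We have $Z_{m+1}=Z_m(1-A_m)$, and $A_m$ is non-increasing by the Cauchy–Schwarz inequality. Also
$$g_t(1-t)^m\le Z_m\le g_t+e^{-mt}.\tag{6}$$
Under the hypothesis of (5), for $t\le1/2$ this gives $A_n\le n^{-1}\ln(1/Z_n)\le Kt^{-a}/n+2t$. Take $t=(K/n)^{1/(1+a)}$. If this value exceeds $1/2$, (5) is trivial.

Next suppose $b_n(\varepsilon)\le Ye^{-\kappa\varepsilon}$ for all $\varepsilon$. Integrating (2) separately over $\varepsilon<T$ and $\varepsilon\ge T$ gives
$$\int_0^1\Phi_n^\lambda(\varepsilon)\,d\varepsilon\le\frac1{n+1}+\frac1\kappa\left\langle\ln\Big(1+\frac Y{\lambda g_T}\Big)\right\rangle.\tag{7}$$
The choice $Y=1$, $\kappa=n$ is always allowed.

(i) Integration by parts and dominated convergence give
$$Z_n\sim c\,\Gamma(\alpha+1)n^{-\alpha},\qquad Z_nA_n\sim c\,\alpha\,\Gamma(\alpha+1)n^{-\alpha-1}.$$
For the upper bound on $E_n^*$, use (7) with $\kappa=(1-\eta)n$ and
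$$Y=\int e^{-\eta nE}D(E)\,dE\sim c\,\Gamma(\alpha+1)(\eta n)^{-\alpha}.$$
Since $g_t/t^\alpha$ is bounded away from zero, dominated convergence shows that the average in (7) tends to
$$\left\langle\ln\Big(1+\frac{\Gamma(\alpha+1)}{\lambda(\eta X)^\alpha}\Big)\right\rangle\le\alpha\ln\alpha+O_{\eta,\lambda}(\alpha)\qquad(\alpha\ge1).$$
Apply Theorem 1 with $\eta$ and $\lambda$ arbitrarily small.

For the lower bound put $x=\alpha\ln\alpha$. The errors in $[x/n,(x+1)/n)$ alone give
$$\liminf_n n^\alpha b_n(x/n)\ge c\,e^{-x-1}\alpha x^{\alpha-1}=c\,(\ln\alpha)^{\alpha-1}/e.$$
Also $n^\alpha g_T\to cX^\alpha$ in law. Hence $\liminf_n\Phi_n(x/n)\to1$ as $\alpha\to\infty$. By Theorem 2(a), $E_n^*\ge(x/n)\Phi_n(x/n)$.

(ii) Since $\langle T^{-a}\rangle\sim\Gamma(1-a)n^a$, Theorem 1 and (7) give the upper bound as $\lambda\to0$.

For the lower bound put $\varepsilon=xn^{a-1}$, with $x>0$ fixed. The classifiers with error in $[\varepsilon,(1+\eta)\varepsilon)$ have volume $e^{-o(n^a)}$ for each $\eta>0$. So $\ln b_n(\varepsilon)\sim-xn^a$, and
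$$\Pr\{g_T\le\lambda b_n(\varepsilon)\}\to\Pr\{cX^{-a}>x\}.$$
The integral of this limit over $x$ is $c\,\Gamma(1-a)$. Apply Theorem 2(c) and Fatou's lemma, and let $\eta,\lambda\to0$.

(iii) Since all $A_i\le1/2$,
$$\ln(1/Z_m)\le2\sum_{i<m}A_i\le y:=K_1m^{1-\beta}$$
for some $K_1=K_1(K,\beta)\ge1$. With $m=\lceil(2K_1/t)^{1/\beta}\rceil$, (6) gives $g_t\ge e^{-y}-e^{-2y}\ge e^{-2y}$. Thus $\ln(1/g_t)\le K_2t^{-a}$ with $a=1/\beta-1$, and Theorem 1 and (7) apply.

If $A_m=o(m^{-1/2})$, the same argument works for small $t$ with $\beta=1/2$ and arbitrarily small $K_1$. It gives $t\ln(1/g_t)\to0$. Since $b_n(\varepsilon)\le(1-\varepsilon)^n$, we get $\Phi_n(\varepsilon)\to0$ for every $\varepsilon>0$ as in Corollary 1(ii). Now use (4). ∎

**A lemma on clusters:**

By homogeneity we may take all entries of $v,W_1,\dots,W_L$ to be independent standard normal variables. Let $\Theta$ denote the weights outside $W_1$. For $L=0$ we read $W_1=v^\top$, and $\Theta$ is empty.

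A *cluster* of size $M$ and radius $\tau$ uses $M+1$ coordinate vectors $\mathbf e_0,\dots,\mathbf e_M$. It consists of a center $x_0=\mathbf e_0$ with label $-1$ and points $x_j=\mathbf e_0+\tau\mathbf e_j$, $1\le j\le M$, with label $+1$. The vector $(-\tau/2,1,\dots,1)$ separates it.

Put $\delta=16^{-L}/8$ and $\gamma=\Pr\{f(\mathbf e_0)>0\mid\Theta\}$. Call $\Theta$ *balanced* if $\gamma(1-\gamma)\ge\delta$.

**Lemma.** *For a sufficiently large absolute constant $C_0$ and $\ln(1/\tau)\ge C_0(M+R)$, the following hold.*

1. *$\Theta$ is balanced with probability at least $\delta$.*
2. *$f$ takes both signs on the cluster with probability at most $\tau^{9/10}$.*
3. *There are variables $\xi_1,\dots,\xi_M$ and an event $\mathcal N$ of probability at most $\tau^{7/5}$ such that, outside $\mathcal N$, $f(x_0)<0$ and $\xi_j<0$ imply $f(x_j)<0$. For every index set $J$, the vector $(\xi_j)_{j\in J}$ is standard normal and independent of the weights outside the columns $J$ of $W_1$.*
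4. *For all balanced $\Theta$ outside a set of probability at most $\tau^{1/10}$, the whole cluster is classified correctly with conditional probability at least $\tau^{6/5}$.*

*Proof.* We repeatedly use that a Gaussian row gives $y$ and $z$ different signs with probability
$$\angle(y,z)/\pi\le\|y-z\|/\|z\|.\tag{8}$$

*Part 1.* A Gaussian matrix $W$ preserves angles in expectation. This follows from the equality in (8), because $W^\top g$ is rotation invariant for an independent Gaussian $g$.

For unit vectors $y,z$, the vectors $\sigma^{-1}(y),\sigma^{-1}(z)$ have norm at least 1 and distance at most $10\|y-z\|$. Their angle is therefore at most $5\pi\angle(y,z)$. So $\sigma$ shrinks angles by a factor of at most 16. The columns of $W_1$ are independent, and hence
$$\langle\gamma(1-\gamma)\rangle=\Pr\{f(\mathbf e_0)<0<f(\mathbf e_1)\}\ge\frac{16^{-L}\,\pi/2}{2\pi}=2\delta.$$
This implies part 1.

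*Part 2.* Let $\tilde f$ be the linear network obtained by freezing the slope of every hidden unit at its value on $x_0$. Consider $x=\mathbf e_0+\tau'\mathbf e_j$ with $0<\tau'\le\tau$. Let $r_\ell$ be the distance between the layer-$\ell$ activations of $x$ and $x_0$, divided by the norm of the latter. Define $\tilde r_\ell$ likewise for $\tilde f$.

Let $W$ be a Gaussian matrix with $m\ge3$ rows. Splitting $y$ into parts parallel and orthogonal to $z$ gives
$$\left\langle\frac{\|Wy\|^2}{\|Wz\|^2}\right\rangle\le\frac m{m-2}\,\frac{\|y\|^2}{\|z\|^2}.$$
All slopes lie in $[1/10,1]$, so each layer multiplies $\langle r_\ell^2\rangle$ and $\langle\tilde r_\ell^2\rangle$ by at most 300. Both are therefore at most $(\Lambda\tau)^2$, with $\Lambda=18^L$. By (8), the probability in part 2 is at most $M\Lambda\tau\le\tau^{9/10}$.

*Part 3.* By (8), the probability that some hidden unit has different signs on $x$ and $x_0$ is at most $H\Lambda\tau$. If there is no such unit, then $f(x)=\tilde f(x)$. If $f(x)$ and $\tilde f(x)$ differ in sign, one of them differs in sign from $f(x_0)$. Given the hidden layers, this has probability at most $r_L+\tilde r_L$. The Cauchy–Schwarz inequality gives
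$$\Pr\{\operatorname{sign}f(x)\ne\operatorname{sign}\tilde f(x)\}\le2\sqrt H\,(\Lambda\tau)^{3/2}.$$

Put $k=\lceil\tau^{-11/10}\rceil$, $\tau'=\tan(\pi/(2k))\le2\tau^{11/10}$ and $x'=\mathbf e_0+\tau'\mathbf e_1$. Let $\mathcal N$ be the event that $f$ and $\tilde f$ differ in sign on one of $x_1,\dots,x_M,x'$. Then
$$\Pr(\mathcal N)\le2(M+1)\sqrt H\,(\Lambda\tau)^{3/2}\le\tau^{7/5}.$$

We can write $\tilde f(x)=u^\top W_1x$, where $u$ is almost surely non-zero and depends only on $\Theta$ and $W_1\mathbf e_0$. Put $s=f(x_0)/\|u\|$ and $\xi_j=u^\top W_1\mathbf e_j/\|u\|$. Then $\tilde f(x_j)=\|u\|(s+\tau\xi_j)$, and part 3 follows.

*Part 4.* We use the rotation argument of [17]. Rotate $\mathbf e_0$ into $\mathbf e_1$ in $k$ equal steps. If $f(\mathbf e_0)<0<f(\mathbf e_1)$, some step passes from negative to positive. Given $\Theta$, all steps have the same law. So for balanced $\Theta$,
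$$\Pr\{f(x_0)<0<f(x')\mid\Theta\}\ge\delta/k.$$

By Markov's inequality, $\Pr(\mathcal N\mid\Theta)\le\tau^{13/10}$ outside a set of probability at most $\tau^{1/10}$. Outside $\mathcal N$, the displayed event implies $-\tau<s<0$ or $\xi_1>\tau^{-1/10}/2$. Hence
$$\Pr\{-\tau<s<0\mid\Theta\}\ge\frac\delta k-\tau^{13/10}-e^{-\tau^{-1/5}/8}\ge\frac\delta{2k}.$$
Independently, all $\xi_j$ exceed 1 with probability at least $7^{-M}$. When both events occur, $\tilde f$ classifies the cluster correctly. So $f$ does with conditional probability at least $7^{-M}\delta/(2k)-\tau^{13/10}\ge\tau^{6/5}$. ∎

**Theorem 3:**

Take one cluster with $\ln(1/\tau)=C_0(M+R)$. Give its center probability $q$ and each other point probability $(1-q)/M$.

By part 2 of the Lemma and the symmetry $v\mapsto-v$, at least 49% of the weights are positive on the whole cluster. These have error $q$. By parts 1 and 4, the perfect classifiers have volume at least $\delta\tau^{6/5}/2$. This gives both bounds on $g_t$. It also gives $\omega(\mathcal S)\ge\delta\tau^{6/5}/2$ for every $\mathcal S$.

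With probability $1-(1-q)^n$, the training set contains the center. Fix such an $\mathcal S$, and let $J$ index the unseen points, so that $|J|\ge0.9M$. Whether the weights fit $\mathcal S$ does not depend on the columns $J$ of $W_1$. Hence $(\xi_j)_{j\in J}$ is still standard normal for a random global minimum.

By Hoeffding's inequality, at least $0.45|J|$ of these variables are negative, except with probability $e^{-M/250}$. The event $\mathcal N$ covers at most a fraction $2\tau^{1/5}/\delta\le e^{-M}$ of the global minima. By part 3, all remaining minima have error at least $0.99\cdot0.45\cdot0.9>0.4$. ∎

**Theorem 4:**

Put $a=1/\beta-1\in(0,1)$. Constants below depend only on $a$.

*Construction.* Use clusters $l=1,\dots,\lfloor\log_{10}(d/2)\rfloor$ on disjoint sets of coordinates. Cluster $l$ has size $10^l$ and radius $\tau_l=\exp(-2C_0R\,10^l)$. Each of its points, including the center, has probability $p_l=\kappa10^{-l/a}$. Since $a<1$, the normalizing factor $\kappa$ lies between two positive constants. The problem is linearly separable, and given $\Theta$ the outputs on different clusters are independent.

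*Volumes.* By the Lemma and Markov's inequality, with probability at least $\delta-2\sum_l\tau_l^{1/10}\ge\delta/2$ the weights $\Theta$ satisfy the following for every $l$:

- cluster $l$ is classified correctly with conditional probability at least $\tau_l^{6/5}$;
- $f$ is positive on all of cluster $l$ with conditional probability at least $\delta-\tau_l^{4/5}\ge\delta/2$.

For $k\ge1$ put $k'=\lceil k/(1-a)\rceil$. Let $\mathcal V_k$ be the set of weights that are correct on all clusters $l\le k$ and positive on all clusters $k<l\le k'$. Conditions on absent clusters are omitted. Since $\sum_{l\le k}10^l\le\frac{10}9\,10^k$,
$$|\mathcal V_k|\ge(\delta/2)^{k'+1}\,\tau_k^{4/3}.\tag{9}$$
For large $k$ these weights are perfect, so the setting is over-parameterized at every $n$.

Weights in $\mathcal V_k$ can err only on the centers of clusters $l>k$ and on clusters $l>k'$. These inputs form a set $\mathcal X_k$ of probability at most $C_110^{-k/a}$.

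*Upper bounds.* For $0<t\le1$, take the least $k$ with $C_110^{-k/a}<t$. Since $\ln(2/\delta)\le3R$, (9) gives $g_t\ge\exp(-C_2Rt^{-a})$. The bound on $A_n$ follows from (5). The upper bound on $E_n$ follows from Theorem 1 and (7).

*Lower bound.* As $4/3<7/5$, (9) gives $|\mathcal V_k|\ge4\tau_k^{7/5}$ for all $k\ge k_0(a)$. Take the least $k\ge k_0$ with
$$n(C_1+2\kappa)10^{-k/a}\le1/2.$$
Then $10^k\asymp n^a$ and $p_k\asymp1/n$. Cluster $k$ is present if $n\le cd^{1/a}$.

Fix a point $x_j$ of this cluster other than its center. With probability at least $np_k(1-\frac1{2n})^{n-1}\ge np_k/2$, the training set contains the center exactly once and avoids $\mathcal X_k\cup\{x_j\}$.

For such $\mathcal S$ we have $\mathcal V_k\subseteq\mathcal W(\mathcal S)$. The event $\mathcal N$ of cluster $k$ therefore covers at most a quarter of the global minima. Exactly half of the global minima have $\xi_j<0$. By part 3 of the Lemma, at least a quarter misclassify $x_j$. Summing over the $10^k$ choices of $j$,
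$$E_n\ge10^kp_k\cdot\frac{np_k}8\ge c\,n^{a-1}=c\,n^{-(2-1/\beta)}.\qquad∎$$
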